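# Nearly Tight Test Error of Normalized Gradient Descent on Two-Layer Neural Networks with Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized gradient descent fits linearly separable data with a two-layer network at a geometric rate. We ask how much the nonlinearity can cost in test error. Consider $n$ samples with margin $\gamma$, a network with $m$ hidden neurons, and an activation with slopes in $[\alpha,1]$. We prove that the test error after interpolation, in the worst case over distributions and initializations, is
$$\frac{\min\{\sqrt m,\,1/\alpha\}}{\alpha\gamma^2 n}$$
up to logarithmic factors. Thus narrow networks beat the known $1/\alpha^2$ dependence, while the error grows as the square root of the width until that dependence becomes tight. The lower bound holds for the actual iterates with any smoothed leaky ReLU, although training starts from a perfect classifier and the loss decreases at every step.

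## 1 Introduction

### 1.1 Motivation

When a classifier is trained with the exponential loss on separable data, the gradient vanishes together with the loss. Normalized gradient descent (GD) compensates by dividing the step-size by the current loss. Taheri and Thrampoulidis (2023) proved that this drives the loss of a two-layer network to zero geometrically from any initialization, provided the data have a linear margin $\gamma$ and the slope of the activation is at least $\alpha>0$. They also gave an $O(1/n)$ bound on the test error. That bound requires a convex objective, so it does not cover the networks of their first result, and they leave the non-convex case open.

On such data a linear model has test error about $1/(\gamma^2n)$. The network is guaranteed only a margin of order $\alpha\gamma$, which suggests an error of $1/(\alpha^2\gamma^2n)$ at every width. Is this statistical loss real, or does a small $\alpha$ merely slow down optimization? We show that the loss is real, and that its size depends on the width, which does not appear in the margin at all.

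### 1.2 Contributions

In Section 2.1 we prove the upper bound stated in the abstract, for every initialization. In Section 2.2 we prove a lower bound that matches it up to logarithms, jointly in $\alpha,\gamma,m$ and $n$. To our knowledge, this is the first lower bound in this setting showing that either the slope or the width affects the test error of a gradient method.

In Section 2.3 we treat zero initialization, where the width plays no role. A factor $1/\alpha$ persists forever if all output weights have the same sign. It disappears in the limit if the signs are balanced.

### 1.3 Prior Works

Normalized GD was analyzed for linear models by Nacson et al. (2019) and Ji and Telgarsky (2021). R. Zhang et al. (2025) obtained optimal step complexity with large step-sizes and extended their analysis to two-layer networks. Generalization in the linear case is well understood, both for GD (Shamir 2021; Schliserman and Koren 2023) and for the max-margin classifier (Hanneke and Kontorovich 2026).

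The closest result for networks is that of Brutzkus et al. (2018). For leaky ReLU networks trained by SGD on the hinge loss with a constant step-size, they bound the test error by $\widetilde O(1/(\alpha^2\gamma^2n))$, independently of the width. Their lower bound concerns the number of updates and involves neither $\alpha$ nor $m$. Norm-based bounds, such as that of Daniely and Granot (2024), are also quadratic in the inverse margin. Frei et al. (2022) and Karhadkar et al. (2024) study leaky networks under specific high-dimensional models with label noise, whereas our data are noiseless and otherwise arbitrary.

Several of our tools are borrowed. Lemma 3 combines Maurey's sampling argument (Pisier 1981) with perceptron-type covering (T. Zhang 2002), in the spirit of the multiplicativity of entropy numbers (Carl and Stephani 1990). The multilevel sampling in Lemma 4 follows Daniely and Granot (2024). The lower bound passes to a differential inclusion, as in Benaïm et al. (2005). It then makes the dynamics build a clipped Hebbian memory (Sompolinsky 1986), using the classical device of dithered quantization.

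### Notation

We write $\|\cdot\|$ for the Euclidean norm. For $v=(v_1,\dots,v_m)$ we put $\|v\|_m^2=\frac1m\sum_j\|v_j\|^2$. The cone of a set of vectors consists of their nonnegative combinations. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 1.4 Problem Setup

Given i.i.d. samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and fixed output signs $a_j\in\{\pm1\}$, let
$$\Phi(w,x)=\frac1m\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad F(w)=\frac1n\sum_{i=1}^n e^{-y_i\Phi(w,x_i)}.$$
The test error is $\widetilde F_{0-1}(w)=\mathbb P(y\Phi(w,x)\le0)$. Two assumptions hold throughout.

**Assumption 1 (Activation function).** $\sigma$ is $C^2$, with $0<\alpha\le\sigma'\le1$ and $|\sigma''|\le L$.

**Assumption 2 (Separable data).** For some unit vector $u$, almost surely $\|x\|\le1$ and $y\langle u,x\rangle\ge\gamma$.

We call $\sigma$ a *smoothed leaky ReLU* if, in addition, $\sigma'$ tends to $1$ at $+\infty$ and to $\alpha$ at $-\infty$.

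**Normalized GD.** Starting from a fixed $w_0$, the iterates are
$$w_{t+1}=w_t-\eta\,\frac{\nabla F(w_t)}{F(w_t)},\qquad 0<\eta\le\frac m{1+L}.$$

## 2 Main Results

Define
$$D:=\frac{\min\{\sqrt m,1/\alpha\}}{\alpha\gamma^2},\qquad T_0:=\max\Big\{1,\ \frac{4m\log(nF(w_0))}{\eta\alpha^2\gamma^2}\Big\}.$$
From iteration $T_0$ on, the network interpolates the training data.

### 2.1 Upper Bound on the Test Error

**Theorem 1 (Test error).** Fix $w_0$, an iteration $t$, and $\delta\in(0,1)$. With probability at least $1-\delta$, if $t\ge T_0$ then
$$\widetilde F_{0-1}(w_t)\le C\,\frac{D\log^4(2mn)+\log(1/\delta)}n.$$

The right-hand side does not depend on $t$, $d$ or $w_0$. The proof, given in Appendix A, uses three lemmas. The first builds on the self-boundedness properties identified by Taheri and Thrampoulidis (2023). Put
$$v_{t,j}=a_j(w_{t,j}-w_{0,j}),\qquad \Delta_t=\log\frac{F(w_0)}{F(w_t)}.$$

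**Lemma 2 (Displacement and margin).** Each $v_{t,j}$ lies in the cone of the vectors $y_ix_i$, and
$$\frac{\eta\alpha^2\gamma^2}{2m}\le\Delta_{t+1}-\Delta_t\le\frac\eta m,\qquad \|v_t\|_m\le\frac{2\Delta_t}{\alpha\gamma}.$$
If $t\ge T_0$, then $y_i\Phi(w_t,x_i)\ge\Delta_t/2$ for all $i$.

Norm-based arguments ignore the cone. Inside the cone, however, the description length of a neuron is linear rather than quadratic in its norm. In the next two lemmas, $z_1,\dots,z_{2n}$ satisfy $\|z_i\|\le1$ and $\langle u,z_i\rangle\ge\gamma$, and $\mathcal C$ is their cone.

**Lemma 3 (One neuron).** For $v\in\mathcal C$ and $\varepsilon>0$, there is a sum $\hat v$ of at most
$$\min\{\|v\|^2/\varepsilon^2,\ 2\|v\|/(\gamma\varepsilon)\}$$
terms $\pm\varepsilon z_i$ such that $\max_i|\langle v-\hat v,z_i\rangle|\le\varepsilon$.

**Lemma 4 (Many neurons).** Let $r\ge1$ and let $\phi_{ij}:\mathbb R\to\mathbb R$ be 1-Lipschitz. The set of vectors
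$$\Big(\frac1m\sum_j\phi_{ij}(\langle v_j,z_i\rangle)\Big)_{i\le2n},\qquad v\in\mathcal C^m,\quad\|v\|_m\le r,$$
has a $1/4$-cover in $\ell_\infty$ of log-cardinality at most $C\min\{r^2,\sqrt m\,r/\gamma\}\log^4(2mnr)$. If $v_j$ is required to depend only on $a_j$, the bound improves to $C(r/\gamma)\log(2n)$.

### 2.2 A Matching Lower Bound

Let $W_0\in\mathbb R^{m\times d}$ have rows $w_{0,j}$, and let $\varsigma(W_0)$ be its $m$-th singular value.

**Theorem 5 (Overfitting).** Let $\sigma$ be a smoothed leaky ReLU. Suppose that $\alpha\le1/2$, $\gamma\le1/40$, $n\ge D$, that $m\ge2$ is a power of two, and that half of the $a_j$ are positive. Fix $B>1$.

There is a threshold $\varsigma_0$ with the following property. For every $d\ge m+1/(\alpha\gamma^2)$ and every initialization with $\varsigma(W_0)\ge\varsigma_0$, there are a distribution satisfying Assumption 2 and a time $T$ such that $\widetilde F_{0-1}(w_0)=0$, $T_0=1$, and
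$$\mathbb E\,\widetilde F_{0-1}(w_t)\ge\frac{cD}{n\log^2D}\qquad\text{for all }t\in[T,BT].$$

**Remark 1.** A standard Gaussian initialization satisfies the hypothesis with probability tending to one as $d\to\infty$. The distribution is chosen after the initialization, which Theorem 1 also permits. The threshold $\varsigma_0$ and the time $T$ come from a limit argument and are not quantified.

The proof is in Appendix B and combines two mechanisms. First, an example on which every neuron has slope $\alpha$ forces the weights to move by $1/(\alpha\gamma)$ per unit of margin. Other examples resist this motion, and about $1/(\alpha\gamma^2)$ of them can be memorized in the process.

Second, width allows a more efficient memory. The sample leaves a faint imprint across the neurons, and the kink of the activation amplifies the signs of this imprint. One input coordinate then stores about $m$ examples at the cost of storing $\sqrt m$ examples directly.

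### 2.3 Zero Initialization

**Theorem 6 (Zero initialization).** Let $w_0=0$. In (ii) and (iii), let $\sigma$ be a smoothed leaky ReLU.

(i) Theorem 1 holds with $\log(2n)/(\alpha\gamma^2)$ in place of $D\log^4(2mn)$.

(ii) Suppose all $a_j=1$, $\alpha\le1/2$, $\gamma\le1/40$ and $n,d\ge1/(\alpha\gamma^2)$. Then for some distribution,
$$\liminf_{t\to\infty}\mathbb E\,\widetilde F_{0-1}(w_t)\ge\frac c{\alpha\gamma^2n}.$$

(iii) Suppose half of the $a_j$ are positive. Then for every distribution and every $\alpha$,
$$\limsup_{t\to\infty}\mathbb E\,\widetilde F_{0-1}(w_t)\le\frac{C\log(2n)}{\gamma^4n}.$$

The proof is in Appendix C. Part (iii) shows that the long-run behavior of a balanced network started at zero differs sharply from the behavior in Theorem 5.

## 3 Conclusions

We determined, up to logarithms, the worst-case test error of normalized GD on two-layer networks with linearly separable data. Relative to a linear model, the nonlinearity costs a factor between $1/\alpha$ and $1/\alpha^2$, depending on the width. It remains open whether the factor $\sqrt m$ can persist as $t\to\infty$. It is also open whether it can occur for a small random initialization drawn after the distribution is fixed.

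# Appendix

## A Proofs for Section 2.1

### A.1 Proof of Lemma 2

The algorithm is GD on $\log F$. With the probability weights $p_i=e^{-y_i\Phi(w_t,x_i)}/(nF(w_t))$, it reads
$$v_{t+1,j}-v_{t,j}=\frac\eta m\sum_ip_i\,\sigma'(\langle w_{t,j},x_i\rangle)\,y_ix_i.\tag{1}$$
This gives the cone property. The sum in (1) has norm at most $1$, and its inner product with $u$ is at least $\alpha\gamma$. Hence
$$\alpha\gamma/\sqrt m\le\|\nabla\log F\|\le1/\sqrt m$$
at every point. Moreover, $\nabla^2\log F\preceq\nabla^2F/F\preceq\frac{1+L}mI$. The Lipschitz bound and the descent lemma now give
$$\frac\eta m\ge\Delta_{t+1}-\Delta_t\ge\frac\eta2\|\nabla\log F(w_t)\|^2\ge\frac{\alpha\gamma}2\|v_{t+1}-v_t\|_m.$$
The bounds on the increments follow, and summation bounds $\|v_t\|_m$. Finally, $y_i\Phi(w_t,x_i)\ge\Delta_t-\log(nF(w_0))$, which is at least $\Delta_t/2$ for $t\ge T_0$. ∎

### A.2 Proof of Lemma 3

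Start from any $v'$. While some $|\langle v-v',z_i\rangle|$ exceeds $\varepsilon$, add the appropriate term $\pm\varepsilon z_i$ to $v'$. This decreases $\|v-v'\|^2$ by more than $\varepsilon^2$, so at most $\|v-v'\|^2/\varepsilon^2$ additions occur. Starting from $v'=0$ gives the first bound.

For the second, write $v=\varepsilon\sum_ic_iz_i$ with $c_i\ge0$. Taking the inner product with $u$ gives $\sum_ic_i\le\|v\|/(\gamma\varepsilon)$. Start from $v'=\varepsilon\sum_iN_iz_i$, where the $N_i$ are independent Poisson variables with means $c_i$. The expected total number of terms is at most
$$\mathbb E\Big[\sum_iN_i+\|v-v'\|^2/\varepsilon^2\Big]\le2\sum_ic_i.\qquad∎$$

### A.3 Proof of Lemma 4

Let $\varepsilon_k=2^k/8$, and let $J$ be the least integer with $\varepsilon_J>r\sqrt m$. Let $v_j^k$ be the approximation of $v_j$ from Lemma 3 at precision $\varepsilon_k$. Then $v_j^J=0$. For $0\le k<J$, put
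$$g_{ijk}=\phi_{ij}(\langle v_j^k,z_i\rangle)-\phi_{ij}(\langle v_j^{k+1},z_i\rangle),\qquad\text{so that }|g_{ijk}|\le3\varepsilon_k.$$
Keep each pair $(j,k)$ independently with probability $\pi_k=\min\{1,\Lambda\varepsilon_k^2/m\}$, where $\Lambda=CJ\log(2n)$. Define
$$\hat f_i=\frac1m\sum_j\phi_{ij}(0)+\frac1m\sum_{(j,k)\text{ kept}}\frac{g_{ijk}}{\pi_k}.$$

By telescoping, $\mathbb E\hat f_i$ is within $1/8$ of the $i$-th coordinate of the vector to be covered. The summands with $\pi_k<1$ are bounded by $24/\Lambda$ and have total variance at most $9J/\Lambda$. By Bernstein's inequality, for large $C$, all $2n$ coordinates are within $1/8$ of their means with probability at least $3/4$.

For each kept pair, list the terms of $v_j^k$ and $v_j^{k+1}$. The expected length of the list is at most
$$2\sum_k\min\{m,\Lambda\varepsilon_k^2\}\min\Big\{\frac{r^2}{\varepsilon_k^2},\frac{2r}{\gamma\varepsilon_k}\Big\}\le C\min\Big\{\Lambda Jr^2,\ \frac{\sqrt{\Lambda m}\,r}\gamma\Big\},$$
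where we used $\sum_k\min\{m/\varepsilon_k,\Lambda\varepsilon_k\}\le4\sqrt{\Lambda m}$. By Markov's inequality, some outcome is accurate and has at most twice this length.

The list determines $\hat f$, because pairs without terms contribute zero. Each entry records $(j,k)$, one of the two levels, and a signed data point, so it takes at most $8mnJ$ values. Counting lists proves the first claim.

For the second claim, suppose a fraction $\pi>0$ of the neurons share a vector $v$. Then $\pi\|v\|\le r$. Lemma 3 with $\varepsilon=1/(8\pi)$ uses at most $16r/\gamma$ terms and changes the output by at most $1/8$. Apply this to each sign class. ∎

### A.4 Proof of Theorem 1

We may assume $1/(\alpha\gamma^2)\le n$, since otherwise the claim is trivial. By Lemma 2, $\Delta_t$ lies in a deterministic interval whose endpoints have ratio $2/(\alpha\gamma)^2$. Hence there is a deterministic set of $O(\log2n)$ scales, one of which satisfies $M\le\Delta_t/2\le2M$.

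For that scale, $v=v_t/M$ has $\|v\|_m\le r:=8/(\alpha\gamma)$. Moreover,
$$\frac{y\Phi(w_t,x)}M=\frac1m\sum_j\phi_{x,y,j}(\langle v_j,yx\rangle),\qquad\phi_{x,y,j}(s)=\frac{ya_j}M\sigma(\langle w_{0,j},x\rangle+ya_jMs).$$
These functions are 1-Lipschitz. For $t\ge T_0$, the left side is at least $1$ on the training set.

Fix $M$ and $\epsilon\ge8/n$. Consider the event that $t\ge T_0$, that $M$ is such a scale, and that the test error exceeds $\epsilon$. Given this event, an independent second sample of size $n$ contains at least $\epsilon n/2$ errors with probability at least $1/2$.

Apply Lemma 4 to the combined sample, obtaining a cover of size at most $\mathcal N$. Some element of the cover is then at least $3/4$ on the whole first sample and at most $1/4$ on $\epsilon n/2$ points of the second. The cover depends only on the unordered combined sample. If corresponding points of the two samples are swapped at random, a fixed element has this property with probability at most $2^{-\epsilon n/2}$.

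The event therefore has probability at most $2\mathcal N2^{-\epsilon n/2}$, where $\log\mathcal N\le CD\log^4(2mn)$. A union bound over the scales completes the proof. ∎

## B Proof of Theorem 5

Write $\kappa=1/\alpha\ge2$ and $g=40\gamma\le1$. The leaky ReLU is
$$\bar\sigma(s)=\beta s+\nu|s|,\qquad\beta=\frac{1+\alpha}2\in[\tfrac12,\tfrac34],\quad\nu=\frac{1-\alpha}2\in[\tfrac14,\tfrac12].$$

### B.1 The limiting dynamics

Let $E$ be a Euclidean space. An *atom* is a triple $(y_i,z_i,b_i)\in\{\pm1\}\times E\times\mathbb R^m$. Its preactivations and its margin at $v\in E^m$ are
$$P_{ij}(v)=b_{ij}+y_ia_j\langle v_j,z_i\rangle,\qquad q_i(v)=\frac1m\sum_jy_ia_j\bar\sigma(P_{ij}(v)).$$
Fix finitely many atoms and a nonempty subset $S$ of *seen* atoms. Let $Q=\min_{i\in S}q_i$, and call the seen atoms attaining this minimum *active*.

A *flow* is a Lipschitz path with $v(0)=0$ such that, at almost every time $\tau$,
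$$\dot v_j=\sum_{i\in S}p_is_{ij}z_i,$$
where $p$ is a probability vector on the active atoms and $s_{ij}\in\partial\bar\sigma(P_{ij})$.

**Lemma 7 (Scaling limit).** Let $\sigma$ be a smoothed leaky ReLU with any $\alpha\in(0,1]$.

(i) Consider a sequence of runs indexed by $\rho\to\infty$, with $m,n,\eta$ fixed. Suppose atom $i$ is represented by an example $(x_i,y_i)$ with $\|y_ix_i-z_i\|\to0$ and $\langle w_{0,j},x_i\rangle=\rho b_{ij}$. Suppose also that exactly the atoms in $S$ occur in the training set. Put $t=\lfloor m\rho\tau/\eta\rfloor$. Along a subsequence, $v_t/\rho$ converges locally uniformly in $\tau$ to a flow $v$. Likewise, $y_i\Phi(w_t,x_i)/\rho\to q_i(v(\tau))$ for every atom.

(ii) If the preactivations of the active atoms never vanish along a flow, then it is the only flow.

*Proof.* (i) By (1), the interpolated paths are uniformly Lipschitz. Their velocities are $\sum_ip_i^\rho s_{ij}^\rho z_i+o(1)$, where $p_i^\rho$ is the share of the loss carried by atom $i$ and $s_{ij}^\rho\in[\alpha,1]$. Pass to a subsequence along which the paths converge and $p_i^\rho$ and $p_i^\rho s_{ij}^\rho$ converge weak-$*$. The limits have the form $p_i$ and $p_is_{ij}$ with $s_{ij}\in[\alpha,1]$.

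The margins converge because $\sigma(\rho s)/\rho\to\bar\sigma(s)$ locally uniformly. Near a time at which $i$ is inactive, $p_i^\rho\to0$ uniformly. Near a time at which $P_{ij}\ne0$, $s_{ij}^\rho\to\bar\sigma'(P_{ij})$ uniformly. Thus the limit is a flow.

(ii) Near each point of the given flow, $Q$ is a minimum of affine functions. There, the velocity of any flow is a supergradient of this concave function for the inner product of $\|\cdot\|_m$. The distance between two flows is therefore nonincreasing, so they cannot separate. ∎

**Gates.** Neuron $j$ is *open* for atom $i$ if $b_{ij}\ge\Gamma$, and *closed* if $b_{ij}\le-\Gamma$. On a bounded time interval and for large $\Gamma$, its contribution to $q_i$ is a constant plus $\frac1ms_{ij}\langle v_j,z_i\rangle$. Here $s_{ij}=1$ if it is open and $s_{ij}=\alpha$ if it is closed. We call the sum of these constants the *offset* of the atom.

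If $a_j\operatorname{sign}(b_{ij})$ takes both values among the gated neurons, then enlarging the $|b_{ij}|$ realizes any prescribed offset. This holds for every atom below. We therefore treat gates as permanent, prescribe offsets freely, and choose $\Gamma$ last.

**Levels.** We describe a flow through its *level* $M=Q(v)$. It suffices to give continuous, piecewise linear, nondecreasing *weights* $\lambda_i(M)$ that start at zero and satisfy
$$dv_j=\sum_{i\in S}s_{ij}z_i\,d\lambda_i,\qquad q_i\ge M\quad(i\in S),$$
with $q_i=M$ wherever $\lambda_i$ increases. Time is then $\tau=\sum_i\lambda_i(M)$.

### B.2 Narrow networks

Let $N=\lfloor\kappa/(2g^2)\rfloor$, and let $f_0,f_1,e_1,\dots,e_N$ be orthonormal. All offsets are zero. We use two kinds of atoms.

- The *slow* atom has $z=gf_0-f_1$, label $-1$, and all neurons closed.
- The $N$ *targets* have $z=f_1+e_k$, label $+1$, and all neurons open.

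Each target has probability $1/(2n)$. The slow atom has the remaining probability, which is at least $1/2$.

Suppose the slow atom and $N'$ targets are seen. Put
$$\zeta=\frac{\kappa-g^2N'}{1+g^2(N'+1)}>0,\qquad\mu=N'(1+\zeta)+\zeta.$$
Give the slow atom weight $\kappa\mu M$, and each seen target weight $(1+\zeta)M$. Then $\langle v_j,f_1\rangle=-\zeta M$. The seen targets have margin $M$, and the slow atom has margin $\alpha(g^2\mu+\zeta)M=M$. So this is the flow, and every unseen target has margin $-\zeta M$.

With probability at least $1/2-2^{-n}\ge1/4$, a given target is unseen and the slow atom is seen. The expected misclassified mass is thus at least
$$\frac N{8n}\ge\frac{c\kappa}{\gamma^2n}.\tag{2}$$

### B.3 Wide networks

Let $\ell=\log D$ and $\kappa_m=\min\{\sqrt m,\kappa\}$. Take a large absolute constant $C_1$, and then a sufficiently larger one $C_0$. If $\kappa_m\le C_0\ell^2$, then (2) already has the required order. So assume $\kappa_m>C_0\ell^2$.

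Let $A$ be the largest power of two not exceeding $\kappa_m/(C_1\ell)$. Let $H$ be the largest power of two not exceeding $A^2/(C_1\ell)$. Put $K=\lfloor\kappa/(32g^2A)\rfloor$ and $N=KH$. Then
$$4\le A\le\kappa,\qquad K\ge C_1\ell/64,\qquad cD/\ell^2\le N\le D.$$

Split the neurons into $A$ equal groups $G$, each with a constant output sign. Within each group, match the neurons in pairs $j\leftrightarrow j^*$. Assign the columns of a Hadamard matrix of order $H$ equally often to the pairs, negating the column for one member of each pair. This gives orthogonal patterns $\psi_1,\dots,\psi_H\in\{\pm1\}^m$ with $\psi_h(j^*)=-\psi_h(j)$.

Let $f_0,\dots,f_4,e_1,\dots,e_K$ be orthonormal. The signs $\xi_{kh}$, the numbers $U_{jk}=-U_{j^*k}$, and the offset $\theta>3$ are chosen below.

| Atom | $z$ | Neurons | Offset |
|---|---|---|---|
| slow | $gf_0-f_1$ | all closed | $0$ |
| clamps of $G$ | $f_1\pm e$, for $e\in\{f_2,e_1,\dots,e_K\}$ | open on $G$, closed elsewhere | $0$ |
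| targets $(k,h)$ | $4f_3-6f_4+\xi_{kh}e_k$ | open if $\psi_h(j)=1$, otherwise closed | $0$ |
| first clock | $f_3$ | all open | $1$ |
| second clock | $f_4$ | all open | $\theta$ |
| amplifiers $(G,k,\pm)$ | $f_2\pm e_k$ | $b_j=\pm U_{jk}$ on $G$, closed elsewhere | $\theta$ |

The label of an amplifier is the output sign of its group. All other labels are $+1$. Each target has probability $1/(2n)$, and the other atoms share the rest equally. There are at most $9AK\le n/(C_0\ell^2)$ other atoms, so all of them are seen with probability at least $0.99$. We assume that they are.

**Step 1: the slow atom and the clamps.** Put $\bar s=\alpha+2\nu/A$, so that $1\le A\bar s\le2$. Define
$$\mu=\frac{\kappa+1/\bar s}{g^2},\qquad R=\frac{\mu+1/\bar s}{A\bar s}\ge\frac\kappa{2g^2}\ge16KA.$$
Give the slow atom weight $\kappa\mu M$, and give the clamps of each group total weight $RM$. Then $\langle v_j,f_0\rangle=g\mu M$ and $\langle v_j,f_1\rangle=M/\bar s$ for every $j$. Hence the slow atom has margin $M$.

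By dividing their weight suitably, the clamps of $G$ can add to $dv_j/dM$ any term
$$(\alpha+2\nu\mathbf 1_G(j))\,\varphi_G,\qquad\varphi_G\in\operatorname{span}(f_2,e_1,\dots,e_K),\quad\|\varphi_G\|_1\le R.$$
Write $v_{jk}=\langle v_j,e_k\rangle$. We will use this freedom to maintain
$$\langle v_j,f_2\rangle=0,\qquad v_{j^*k}=-v_{jk}.\tag{3}$$
Under (3), every clamp has margin $M$, and both amplifiers $(G,k,\pm)$ have margin
$$\theta+\frac\nu m\sum_{j\in G}|U_{jk}+v_{jk}|.\tag{4}$$

**Step 2: the imprint.** Let $K_h$ be the number of seen targets with second index $h$. Give each of them weight $\lambda_h=\zeta/(52K_h+1)$, and let $\Sigma=\sum_hK_h\lambda_h$. Their slopes are $\beta+\nu\psi_h(j)$. The clamps, using the same $\varphi_G$ in all groups, cancel the common term $\beta\sum_{\text{seen}}\lambda_h\xi_{kh}e_k$. This preserves (3).

The patterns are orthogonal and have mean zero, so every seen target has margin
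$$52\beta^2\Sigma+\nu^2\lambda_h(52K_h+1)=52\beta^2\Sigma+\nu^2\zeta.$$
Choose $\zeta$ proportional to $M$ so that this equals $M$. Then $\beta\Sigma\le M/26$, so the cancellation needs only $\|\varphi_G\|_1\le1$.

The clocks have margins $1+4\beta\Sigma$ and $\theta-6\beta\Sigma$. The first clock therefore becomes active at a level $M_1\in[1,2]$. At that moment the second has a margin $M_2\in[\theta-1,\theta]$.

From level $M_1$ on we freeze the target weights, and $\lambda_h$ denotes the frozen value. At level $M_1$,
$$v_{jk}=d_{jk}:=\nu\sum_{h:\,(k,h)\text{ seen}}\lambda_h\xi_{kh}\psi_h(j).$$
The numbers $\lambda_h$ depend only on which targets are seen. In particular, they do not depend on $\xi$ or $U$.

**Step 3: the choice of $\xi$ and $U$.** Each target is seen with a probability in $[0.39,0.5]$. These events are negatively associated, so Hoeffding's inequality applies to their counts (Dubhashi and Ranjan 1998). Thus, with probability at least $0.99$,
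$$K/4\le K_h\le3K/4\quad\text{for all }h.\tag{5}$$
On this event $\Sigma\asymp\zeta H\asymp1$ at level $M_1$, and hence $\lambda_h\asymp1/N$.

Draw the signs $\xi_{kh}$ uniformly and independently. Up to sign, there are at most $N\le D$ different sums $d_{jk}$. By Hoeffding's inequality, with probability at least $0.99$ they all satisfy
$$|d_{jk}|\le b_*:=C\sqrt{H\ell}/N,$$
where $C$ does not depend on $C_1$.

Next draw $U_{jk}$ uniformly from $[-b_*,b_*]$, independently except for the antisymmetry. Almost surely $U_{jk}+d_{jk}\ne0$, and its sign $\chi_{jk}$ has conditional mean $d_{jk}/b_*$. Define
$$Y_{kh}=\frac{A\xi_{kh}}m\sum_j\psi_h(j)\chi_{jk}.$$
By orthogonality, the conditional mean of $Y_{kh}$ is zero for an unseen target. For a seen target it equals $A\nu\lambda_h/b_*\ge c\sqrt{C_1}\ge4$.

Each $Y_{kh}$ is an average of $m/2$ independent variables in $[-A,A]$. It therefore deviates from its mean by more than $1/2$ with probability at most $2e^{-m/(16A^2)}\le2e^{-C_1^2\ell^2/16}$. A union bound gives, with probability at least $0.99$,
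$$Y_{kh}\ge3\ \text{ for seen targets},\qquad Y_{kh}\le\tfrac12\ \text{ for unseen targets}.\tag{6}$$

Call a sample *good* if all non-target atoms are seen, all $U_{jk}+d_{jk}$ are nonzero, and (5) and (6) hold. By Fubini's theorem, we can fix $\xi$ and $U$ so that the sample is good with probability at least $0.9$.

**Step 4: amplification.** Fix a good sample and let $M\ge M_1$. Give the two clocks weights $M-M_1$ and $(M-M_2)_+$. Their margins are then $M$ and $\max\{M,M_2\}$.

Let $\theta_{Gk}$ be the value of (4) at level $M_1$. Give each of the amplifiers $(G,k,\pm)$ the weight
$$\omega_{Gk}=\frac A{2\nu^2}(M-\theta_{Gk})_+.$$
On $G$ their slopes are $\beta\pm\nu\chi_{jk}$. Together they add to $v_j$ the vector
$$2\omega_{Gk}\big[(\alpha+\nu\mathbf 1_G(j))f_2+\nu\mathbf 1_G(j)\chi_{jk}e_k\big].$$
Put $\omega'_G=\frac d{dM}\sum_k\omega_{Gk}$. The clamps cancel all $f_2$-components by taking
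$$\varphi_G=-\Big(\omega'_G+\frac\alpha{A\bar s}\sum_{G'}\omega'_{G'}\Big)f_2.$$
This is allowed because $\|\varphi_G\|_1\le KA/\nu^2\le R$. Thus (3) persists, and for $j\in G$,
$$v_{jk}=d_{jk}+\frac A\nu\chi_{jk}(M-\theta_{Gk})_+.$$
In particular, $U_{jk}+v_{jk}$ keeps the sign $\chi_{jk}$, and (4) equals $\max\{M,\theta_{Gk}\}$, as required.

It remains to check the targets. Writing $G(j)$ for the group of $j$, their margins are
$$q_{kh}(M)=q_{kh}(M_1)+4\beta(M-M_1)-6\beta(M-M_2)_++\frac{A\xi_{kh}}m\sum_j\psi_h(j)\chi_{jk}(M-\theta_{G(j)k})_+.$$
For a seen target and $M\le\theta-1$, this is at least $M$ because $4\beta\ge2$. For any target and $M\ge\theta-1$,
$$q_{kh}(M)=4\beta\theta+(Y_{kh}-2\beta)(M-\theta)+O(1),$$
where the error term is bounded independently of $M$ and $\theta$.

By (6), the slope $Y_{kh}-2\beta$ is at least $3/2$ for seen targets. Hence $q_{kh}(M)-M\ge\theta-O(1)$. There are finitely many samples, so one large $\theta$ makes this positive for all good ones.

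We have now constructed a flow. Amplifiers are active only at levels $M\ge\theta$, where their preactivations are nonzero. So the flow is unique by Lemma 7(ii).

For unseen targets the slope is at most $-1/2$, so their margins tend to $-\infty$. By (5), their total probability is at least $N/(8n)\ge cD/(n\ell^2)$.

### B.4 Completing the proof

Use the construction of B.2 or B.3, as appropriate. In B.2, call a sample good if it contains the slow atom.

In both constructions $\|z_i\|\le\sqrt{53}$. The vector $3f_0+2gf_1+gf_2+2f_3+f_4$, with the last three terms omitted in B.2, has norm less than $5$ and inner product at least $g$ with every $z_i$. Divide all $z_i$ by $8$, which only rescales the flow. They now have norm less than $1$ and linear margin at least $g/40=\gamma$.

Add $1$ to every offset. This leaves the flow unchanged and makes all initial margins at least $1$. Choose $\tau_0$ so that, for every good sample, all unseen targets have margin at most $-1$ from time $\tau_0$ on. Then choose the gates $b_i$ for the horizon $B\tau_0$.

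Since $\dim E\le\kappa/\gamma^2$, we can embed $E$ isometrically in $\ker W_0$. With $W_0^+$ denoting the pseudoinverse, set
$$\rho=\sqrt{\varsigma(W_0)},\qquad x_i=y_iz_i+\rho W_0^+b_i.$$
Then $W_0x_i=\rho b_i$. The perturbation $\rho W_0^+b_i$ is orthogonal to $E$ and has norm at most $\|b_i\|/\rho$. So Assumption 2 holds for large $\rho$.

By Lemma 7, the rescaled margins converge uniformly on $[0,B\tau_0]$ along every sequence with $\varsigma(W_0)\to\infty$, for each of the finitely many good samples. Hence, above some threshold $\varsigma_0$, two things hold:

- All initial margins exceed $\rho/2>\log n$. This gives $\widetilde F_{0-1}(w_0)=0$ and $T_0=1$.
- For every good sample, all unseen targets are misclassified throughout $[T,BT]$, where $T=m\rho\tau_0/\eta$.

Together with the bounds on the unseen mass in B.2 and B.3, this proves the theorem. ∎

## C Proof of Theorem 6

When $w_0=0$, equation (1) shows that $v_{t,j}$ depends only on $a_j$. Part (i) follows from A.4 with the second bound of Lemma 4.

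For the other parts, fix a sample and apply Lemma 7(i) with $b_i=0$ and $z_i=y_ix_i$. By Lemma 2, along every limiting flow the level $M(\tau)=Q(v(\tau))$ is nondecreasing, and it is positive for $\tau>0$.

**Part (ii).** Use the vectors, labels and probabilities of B.2, scaled as in B.4, and suppose the slow atom is seen. All neurons coincide. For $\tau>0$, positivity of the margins forces a negative preactivation on the slow atom and positive preactivations on the seen targets.

The limiting flow therefore solves the same equations as the gated flow of B.2, and by uniqueness the two are equal. So all unseen targets are misclassified for all large $t$, and (2) gives the claim.

**Part (iii).** Let $v_+$ and $v_-$ be the common values of $v_j$ on the two sign classes. Consider an active atom with label $+1$ and slopes $s_\pm$; the other label is symmetric. Its preactivations $P=\langle v_+,z\rangle$ and $P'=-\langle v_-,z\rangle$ satisfy
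$$\bar\sigma(P)-\bar\sigma(P')=2M>0.$$
Hence $P>P'$ and $s_+\ge s_-$. If $s_+>s_-$, then $P\ge0\ge P'$, and so $P+P'\le2M$. In every case,
$$(s_+-s_-)\langle v_+-v_-,z\rangle\le2M(s_++s_-).\tag{7}$$
If $P>0$, then $s_+=1$. Otherwise $2M=\alpha(P-P')\le\alpha|P+P'|$. In every case,
$$2M\le(s_++s_-)(2M+\|v_+-v_-\|).\tag{8}$$

Let $I(\tau)=\int_0^\tau\sum_ip_i(s_{i+}+s_{i-})$. Taking the inner product of $v_++v_-$ with $u$ gives $\gamma I\le2\|v\|_m$. Integrating (7) gives $\|v_+-v_-\|^2\le4MI$. By homogeneity, $\frac d{d\tau}\|v\|_m^2=2M$, so (8) yields
$$\frac{\gamma^2I^2}4\le\|v\|_m^2\le2I\big(M+\sqrt{MI}\big).$$
It follows that $I\le256M/\gamma^4$, and then that $\|v\|_m\le CM/\gamma^3$. Consequently $\frac d{d\tau}\|v\|_m\ge c\gamma^3$, and $M(1)\ge c\gamma^6$.

These bounds hold for every limiting flow. Taking $\rho=\eta t/m$, we conclude that every sample satisfies, for all sufficiently large $t$,
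$$t\ge T_0,\qquad\|v_t\|_m\le\frac{C\Delta_t}{\gamma^3},\qquad c\gamma^6\le\frac{m\Delta_t}{\eta t}\le1.$$
The probability that these conditions fail therefore tends to zero. On the event that they hold, repeat A.4 with $r=C/\gamma^3$, with $O(\log(2/\gamma))$ scales, and with the second bound of Lemma 4. Integrating the resulting tail bound proves (iii). ∎
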